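# A Sharp Moment–Dimension Trade-off for the Generalized Component Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized component test compares two mean vectors through the average of $p$ squared Welch $t$-statistics. Gregory, Carroll, Baladandayuthapani and Lahiri obtained its normal null limit under strong mixing, sixteen moments and $p=o(n^6)$, for samples of size of order $n$. We assume a summability condition on the mixing coefficients and bounded standardized moments of any order $q>2$. We show that the same statistic, centered by an explicit function of population moments, is asymptotically normal when $p\to\infty$ and $p=o(n^{\min(2q-4,\,q-1)})$, where $n$ is the smaller sample size. Under these assumptions, no centering determined by a fixed number of population moments is valid over a larger range. Thus seven moments suffice for $p=o(n^6)$, and sixteen allow $p=o(n^{15})$. A cross-fitted centering and scaling, computed from the data, extend the range to $\log p=o(n)$ under uniform integrability conditions when no eigenvalue of the correlation matrix dominates. If the component scales are unrestricted, no valid test retains the power of this procedure once $\log p$ is of order $n$.

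**Keywords:** cross-fitting; large $p$; moment conditions; strong mixing; Welch statistic

## 1 Introduction

When two groups are compared on a large number of variables with unequal variances, it is natural to studentize each variable and add the squared $t$-statistics. Each square has a null mean slightly different from one. This bias accumulates at rate $p$, while the sum fluctuates at rate $p^{1/2}$ under weak dependence. The accuracy of the centering therefore determines how many variables the test can accommodate.

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent random samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. We label them so that $n\le m$, and test $H_0:\mu_1=\mu_2$. Limits are taken as $n\to\infty$. The populations, $m$ and $p$ may all depend on $n$.

Unstudentized sums of squares can be centered exactly, but they depend on the units of measurement. They were studied by Bai & Saranadasa (1996) and Chen & Qin (2010), by Xu et al. (2014) under $2+\delta$ moments, and by Wang & Xu (2022) for arbitrary covariance matrices. Among studentized statistics, that of Srivastava et al. (2013) allows $p=o(n^2)$ and that of Feng et al. (2015) allows $p=o(n^3)$. The generalized component test (GCT) of Gregory et al. (2015) reaches $p=o(n^6)$ with a two-term centering. Its limit theorem assumes sixteen moments of the data, more than four moments of the $t$-statistics, comparable sample sizes and strong mixing. Hu et al. (2019) gave centerings of every order for a logarithmic variant, for normal populations with a common covariance matrix.

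Another approach removes the bias by estimating each variance from observations left out of the numerator (Park & Ayyala (2013), Feng & Sun (2015)). Feng & Sun state their theorem without a growth condition on $p$, in a linear model with eight moments and comparable sample sizes. Leave-out standardization has also recently been combined with a multiplier bootstrap (arXiv:2612.46431).

Our main result determines how large $p$ can be in the theorem of Gregory et al., for every moment order $q>2$. The answer is $p=o(n^{2\kappa})$, where
$$\kappa=\min\{q-2,\ (q-1)/2\}.$$
We then use the leave-out idea to estimate the centering beyond this range. The moment conditions are weaker than those of Feng & Sun, and the computation takes $O\{(n+m)p\}$ operations. This procedure needs $\log p=o(n)$ when the scales are unrestricted, and we show that bounds on standardized moments cannot remove that requirement.

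Section 2 defines the centerings, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Test Statistic

Let $s_j^2$ and $\vartheta_j^2$ be the unbiased sample variances of component $j$, and let $\sigma_{1j}^2,\sigma_{2j}^2\in(0,\infty)$ be the population variances. The GCT is based on
$$T_n=\frac1p\sum_{j=1}^p t_j^2,\qquad t_j=\frac{\bar X_j-\bar Y_j}{(s_j^2/n+\vartheta_j^2/m)^{1/2}}.$$
A ratio with zero denominator is set to zero. Since $t_j^2$ need not be integrable, put $\tilde t_j^2=\min(t_j^2,8n^2)$ and define
$$\xi_n^*=\frac1p\sum_j E\tilde t_j^2,\qquad \zeta_n^2=\frac1p\operatorname{Var}\Big(\sum_j\tilde t_j^2\Big).$$
The statistic $T_n$ itself is not truncated.

Write $n_1=n$, $n_2=m$, $w_g=n/n_g$ and $\tau_j^2=\sigma_{1j}^2/n+\sigma_{2j}^2/m$. Define independent centered vectors $x_1,\dots,x_{n+m}$ by
$$x_{ij}=\frac{X_{ij}-\mu_{1j}}{n\tau_j}\quad(i\le n),\qquad x_{n+i,j}=-\frac{Y_{ij}-\mu_{2j}}{m\tau_j}\quad(i\le m).$$
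For fixed $j$, and $i$ in sample $g$, let $M_{gr}=n_g n^{r/2-1}Ex_{ij}^r$. The *moment centering of order $k$* is
$$\xi_{n,k}=1+\frac1p\sum_{j=1}^p\sum_{l=1}^k c_{lj}\,n^{-l},$$
where $c_{lj}$ is the polynomial in $w_2$ and the $M_{gr}$, $r\le 2l+1$, defined by (12) in the Appendix. With $A=\sum_g w_gM_{g2}^2$, $\Gamma=M_{13}+M_{23}$ and $B_g=M_{g4}-w_gM_{g2}^2$, the first two coefficients are
$$
\begin{aligned}
c_{1j}&=2(A+\Gamma^2),\\
c_{2j}&=6(A+2\Gamma^2)(B_1+B_2)\\
&\quad+\sum_g\{2w_g^2M_{g2}^2+8w_g^2M_{g2}^3-8w_gM_{g2}B_g+6\Gamma(6w_gM_{g2}M_{g3}-M_{g5})\}.
\end{aligned}\tag{1}
$$

For the *cross-fitted centering* we take $n$ and $m$ to be multiples of three, setting aside at most two observations from each sample. Divide each sample into three equal folds, indexed by $a$ modulo 3. In fold $a$, let $d_{aj}$ be the difference of the two means, let $s_{aj}^2,\vartheta_{aj}^2$ be the sample variances, and put $v_{aj}=s_{aj}^2/n+\vartheta_{aj}^2/m$. For a floor $b\ge0$, set
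$$W_j=\frac19\sum_{a=1}^3\frac{d_{aj}^2-3v_{aj}+2d_{aj}d_{a+1,j}}{\max(v_{a+2,j},b)},\qquad \hat\xi_n=\frac1p\sum_j(t_j^2-W_j).$$
Centering by $\hat\xi_n$ amounts to replacing $t_j^2-1$ by $W_j$, in which each numerator is independent of its denominator.

For the scaling we use paired differences, as in Wang & Xu (2022). In each fold form $n_0=\lfloor n/6\rfloor$ disjoint pairs $(X,X')$ and as many disjoint pairs $(Y,Y')$. The $i$th pairs in fold $a$ give the vector $e_{ai}=(X-X')/\sqrt{2n}+(Y-Y')/\sqrt{2m}$. Put
$$\hat F^2=\frac1{3n_0}\sum_{a=1}^3\sum_{i=1}^{n_0}\Big\{\sum_j\frac{e_{aij}\,e_{a+1,i,j}}{\max(v_{a+2,j},b)}\Big\}^2,\qquad \hat\zeta_n^2=2\hat F^2/p.$$
The test rejects when $G_n=p^{1/2}(T_n-\hat\xi_n)/\hat\zeta_n$ exceeds $z_\alpha=\Phi^{-1}(1-\alpha)$. With $b=0$ it is invariant under changes of location and scale in each component.

## 3 Main Results

The strong mixing coefficient of a sequence $(V_j)$ at lag $r$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $k$, $E\in\sigma(V_j:j\le k)$ and $E'\in\sigma(V_j:j\ge k+r)$. Let $\alpha_t(r)$ be this coefficient for $(t_1,\dots,t_p)$. Let $\alpha_o(r)$ be the larger of the coefficients for the components of the single observations $X_1$ and $Y_1$. In both we also take the supremum over $n$. The *standardized components* are $(X_{1j}-\mu_{1j})/\sigma_{1j}$ and $(Y_{1j}-\mu_{2j})/\sigma_{2j}$.

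**(A.1)** For some real $q>2$, the $q$th absolute moments of the standardized components are bounded uniformly in $j$ and $n$.

**(A.2)** Either (i) $\sum_r\alpha_t(r)^a<\infty$ for some $a\in(0,1)$, or (ii) $\sum_r\alpha_o(r)^{1-2/q}<\infty$.

**Theorem 1.** *Suppose that $H_0$, (A.1) and (A.2) hold, that $p\to\infty$, and that $\log p=o(n)$. Then $2\le\liminf\zeta_n^2\le\limsup\zeta_n^2<\infty$, and*
$$\sup_{x\in\mathbb R}\big|P\{p^{1/2}(T_n-\xi_n)/\zeta_n\le x\}-\Phi(x)\big|\to0\tag{2}$$
*in each of the following cases:*

*(a) $\xi_n=\xi_n^*$;*

*(b) $\xi_n=\xi_{n,k}$ for an integer $0\le k<\kappa$, and $p=o(n^{2\min(\kappa,\,k+1)})$.*

*In particular, $k=\lceil\kappa\rceil-1$ allows $p=o(n^{\min(2q-4,\,q-1)})$.*

This range cannot be enlarged by using more moments, or by combining them differently.

**Theorem 2.** *Fix $q>2$ and an integer $d\ge2$, and let $m=n$. There are two sequences of null models with the following properties.*

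*(a) Both have independent, identically distributed components, satisfy (A.1) and (A.2), and have variances tending to one. In both, $\limsup E|t_j|^s<\infty$ for every $s>0$.*

*(b) For each $n$, the two models have the same population moments up to order $d$.*

*(c) If $p\to\infty$ and one nonrandom sequence $\xi_n$ satisfies (2) in both models, then $p=o(n^{2\kappa})$.*

Some cases of the two theorems are tabulated below.

| Moments $q$ | Correction terms $k$ | Optimal range for moment centerings |
|---|---|---|
| $2+\delta$, $0<\delta\le1$ | 0 | $p=o(n^{2\delta})$ |
| 5 | 1 | $p=o(n^4)$ |
| 7 | 2 | $p=o(n^6)$ |
| 16 | 7 | $p=o(n^{15})$ |

**Remark 1.** Conditions (C.1)–(C.3) of Gregory et al. imply (A.1) with $q=16$, and (A.2)(i). They also give $\max_j\|t_j^2-\tilde t_j^2\|_2\to0$. Hence, by (6) below and dominated convergence, $\zeta_n^2$ tends to their limiting variance $\tau_\infty^2$. Their theorem is thus contained in the case $q=16$, $k=2$. The models of Theorem 2 with $q=16$ satisfy their conditions for large $n$.

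**Remark 2.** In this comparison we take their coefficients to be those of the expansion of $Et_j^2$, as their proof requires. The formula printed in Lemma 1 of their manuscript differs from (1). For normal data with $m=n$ it gives a first coefficient of 1, whereas (1) gives $2(\sigma_{1j}^4+\sigma_{2j}^4)/(\sigma_{1j}^2+\sigma_{2j}^2)^2$. As $\sigma_{2j}\to0$, the latter agrees with the exact Student value $Et^2=(n-1)/(n-3)$.

### 3.1 Technical Details

The exponent $\kappa$ has the following explanation. Under (A.1), a component contains an observation of about $n^{1/2}$ standard deviations with probability as large as $\eta=n^{1-q/2}$. Such an observation changes $t_j^2$ by an amount of order one, so a direct truncation argument leaves an error of order $\eta$.

Formula (9) below does better. It expresses the bias as a weighted integral of a *square*. The quantity being squared has a regular part of order $n^{-1/2}$ and a remainder of order $\eta$. The error is therefore $\eta n^{-1/2}+\eta^2\asymp n^{-\kappa}$. Theorem 2 shows that an error of this size can be invisible to any fixed number of moments.

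Formal expansions for the moments of the one-sample statistic go back to Geary (1947). Laplace transforms are an established tool for self-normalized ratios; see Giné et al. (1997) and Albrecher & Teugels (2007). Here they are combined with a Gaussian linearization of the sample means that appear in the Welch denominator.

### 3.2 Estimated Centering and Power

Let $Z_i=n_g^{1/2}x_i$ for $i$ in sample $g$, and let $\Omega_g$ be its covariance matrix. Then $\Omega=\Omega_1+\Omega_2$ is the correlation matrix of $\bar X-\bar Y$. Write $\|\Omega\|$ for its largest eigenvalue, $F^2=\operatorname{tr}\Omega^2\ge p$, and $\Delta_j=(\mu_{1j}-\mu_{2j})/\tau_j$. The next conditions do not require an ordering of the components.

**(B.1)** The squares of the standardized components are uniformly integrable over $j$ and $n$.

**(B.2)** $\|\Omega\|=o(F)$, and the variables $(Z_i^\top Z_l/F)^2$ are uniformly integrable over $i\ne l$ and $n$.

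The second part of (B.2) is the analogue of a $(2+\delta)$th moment condition of Xu et al. (2014).

**Proposition 1.** *Conditions (B.1) and (B.2) hold in either of the following cases:*

*(i) $p\to\infty$, (A.1) holds and $\sum_r\alpha_o(r)^{2(1-2/q)}<\infty$;*

*(ii) $\|\Omega\|=o(F)$, and $E(Z_i^\top BZ_i)^2\le K(EZ_i^\top BZ_i)^2$ for a fixed $K$, all $i$ and all positive semidefinite $B$.*

By Lemma 1 of Wang & Xu (2022), the moment inequality in (ii) holds in the linear model used by Feng & Sun (2015).

**Theorem 3.** *Suppose that (B.1) and (B.2) hold, together with one of the following:*

*(i) $b=0$ and $\log p=o(n)$;*

*(ii) $b=n^{-2}$, and all component variances lie in a fixed compact subset of $(0,\infty)$, with no upper bound on $p$.*

*Then $G_n\to N(0,1)$ in distribution under $H_0$. For any sequence of mean vectors,*
$$P(G_n>z_\alpha)-\Phi\{-z_\alpha+|\Delta|^2/(\sqrt2F)\}\to0.\tag{3}$$
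*If also $H_0$, (A.1) and (A.2)(ii) hold and $\log p=o(n)$, then $p^{1/2}(\hat\xi_n-\xi_n^*)\to0$ and $\hat\zeta_n/\zeta_n\to1$ in probability.*

The power in (3) is the one obtained when the true $\tau_j^2$ are used as denominators. Without information on the scales, it cannot be attained beyond $\log p=o(n)$.

**Theorem 4.** *Suppose that $\liminf n^{-1}\log p>0$, and let $\delta\in(0,1)$. There is a constant $K$ with the following property. Consider pairs of populations with independent components whose standardized components are bounded in absolute value by $K$. Let $\mathcal P_0$ consist of those satisfying $H_0$. Let $\mathcal P_1$ consist of those with $\mu_{1j}-\mu_{2j}\ge\max(\sigma_{1j},\sigma_{2j})$ for at least $p^{1-\delta}$ indices $j$. Then every sequence of tests $\varphi_n$ satisfies*
$$\inf_{\mathcal P_1}E\varphi_n\le\sup_{\mathcal P_0}E\varphi_n+o(1).$$

These populations satisfy (A.1), (A.2), (B.1) and (B.2). On $\mathcal P_1$ we have $|\Delta|^2/F\ge np^{1/2-\delta}/2$, so for $\delta<1/2$ formula (3) would give power tending to one.

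## 4 Conclusions

Under (A.1) and (A.2), the optimal range for the GCT with a centering based on finitely many population moments is $p=o(n^{\min(2q-4,\,q-1)})$. Under (B.1) and (B.2), a cross-fitted centering gives a scale-invariant test for $\log p=o(n)$. A floor on the variance estimates removes this growth condition when the variances are bounded above and below.

Both lower bounds are worst-case statements over populations that may vary with $n$, and particular families may permit larger $p$. Our results are asymptotic, and they do not cover infinite variances or a dominant common factor.

## Appendix: Proofs of main results

Positive constants $c,C$ may change from line to line, and all bounds are uniform in $j$. For fixed $j$, which we often suppress, let $S_g=\sum_{i\in g}x_i$ be the sum over sample $g$. Set
$$D=\frac{s^2/n+\vartheta^2/m}{\tau^2}=\sum_g\frac{n_g\sum_{i\in g}x_i^2-S_g^2}{n_g-1},$$
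$$U=(S_1+S_2)^2-D=\sum_g\frac{n_g}{n_g-1}\sum_{i\ne l\in g}x_ix_l+2S_1S_2.\tag{4}$$
Under $H_0$ we have $t^2=1+U/D$ whenever $D>0$.

We always have $\sum_iEx_i^2=1$, and (A.1) gives $\|x_i\|_q\le Cn_g^{-1/2}$. Burkholder's inequality bounds the squared $L^q$ norm of a martingale by $C$ times the sum of the squared $L^q$ norms of its increments. Applying it once to $S_g$ and twice to $U$ gives, under (A.1),
$$\|S_g\|_q+\|U\|_q\le C.\tag{5}$$
We also use the inequality of Davydov (1968): if two variables are measurable for $\sigma$-fields with mixing coefficient $\alpha$, then for $s>2$ their covariance is at most $C\alpha^{1-2/s}$ times the product of their $L^s$ norms in absolute value.

**Proof 1 (Theorem 1).** We use Lemmas 1–4 and Proposition 1, which are proved below independently of the theorem. By Lemma 1, $T_n=p^{-1}\sum_j\tilde t_j^2$ with probability at least $1-Cpe^{-cn}\to1$. By Lemma 2, $p^{1/2}(\xi_n^*-\xi_{n,k})\to0$ in case (b). It remains to bound $\zeta_n$ and to prove a central limit theorem for the sum of $V_j=\tilde t_j^2-E\tilde t_j^2$. Uniformity in $x$ then follows from the continuity of $\Phi$.

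*Under (A.2)(i).* Let $\mathcal F_j=\sigma(t_1,\dots,t_j)$. All moments of $V_j$ are bounded, by Lemma 1. Davydov's inequality, applied to $|V_j|\operatorname{sign}E(V_{j+r}\mid\mathcal F_j)$ and $V_{j+r}$, gives
$$|EV_jV_{j+r}|\le E|V_jE(V_{j+r}\mid\mathcal F_j)|\le C\alpha_t(r)^a.\tag{6}$$
Thus any sum of $\ell$ distinct $V_j$ has variance $O(\ell)$, and $\zeta_n$ is bounded.

Take any sequence of index pairs $(j,l)$ along which $\Omega_{jl}$ converges. Since $D\to1$ in probability, Lyapunov's theorem shows that $(t_j,t_l)$ converges to a standard normal pair with that limiting correlation. Bounded moments then give $EV_jV_l=2\Omega_{jl}^2+o(1)$, uniformly in $j,l$. Using this for bounded lags and (6) for the others shows that $\liminf\zeta_n^2\ge2$.

Divide the indices into $K=\lfloor p^{1/4}\rfloor$ consecutive blocks of nearly equal length, and delete the last $h=\lfloor p^{1/2}\rfloor$ indices of each. The deleted sum has variance $O(p^{3/4})$. The covariances between different retained blocks total at most $Cp\sum_{r>h}\alpha_t(r)^a=o(p)$.

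By the inequality of Volkonskii & Rozanov (1959), the characteristic function of the retained sum differs from the product of those of the block sums by at most $16K\alpha_t(h)$. This tends to zero, because $\alpha_t$ is nonincreasing and summable. By (6) and Lemma 3, the squared block sums divided by their lengths are uniformly integrable. The lengths are $o(p)$, so independent copies of the block sums satisfy Lindeberg's condition. This proves the central limit theorem.

*Under (A.2)(ii).* Put $R_j=U_jf(\sqrt{D_j})$, where $f(u)=1/\max(u^2,1/2)-1$ is bounded and Lipschitz. The variable $\tilde t_j^2-1-U_j-R_j$ vanishes on the event $\mathcal G_j$ of Lemma 1. By (5), its $L^2$ norm is $O(e^{-cn})$, so its sum over $j$ tends to zero in $L^2$. Also $\max_j\|R_j\|_2\to0$, by (5) and Lemma 1(a).

A superscript $(i)$ will mean that $x_i$ is replaced by zero. The function $\sqrt D$ is a seminorm in $(x_1,\dots,x_{n+m})$, equal to one at each coordinate vector. Hence $|\sqrt D-\sqrt{D^{(i)}}|\le|x_i|$. Moreover $U-U^{(i)}=x_iL_i$, where $(L_i,U^{(i)})$ is independent of $x_i$ and is bounded in $L^q$ as in (5). Therefore
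$$\|R-R^{(i)}\|_q\le C\big\||x_i|(|L_i|+|U^{(i)}|)\big\|_q\le Cn_g^{-1/2}.$$

Reveal the $n+m$ observation vectors one at a time, and let $R_{j,i}$ be the martingale increments of $R_j$. Then $\|R_{j,i}\|_q\le2\|R_j-R_j^{(i)}\|_q$. Given the earlier observations, $R_{j,i}$ is a centered function of $x_{ij}$ alone. Davydov's inequality, applied conditionally and followed by Hölder's inequality, gives for $j\neq l$
$$|\operatorname{Cov}(R_j,R_l)|\le C\alpha_o(|j-l|)^{1-2/q}\sum_i\|R_{j,i}\|_q\|R_{l,i}\|_q\le C\alpha_o(|j-l|)^{1-2/q}.$$
These covariances also tend to zero uniformly. Dominated convergence gives $\operatorname{Var}(\sum_jR_j)=o(p)$, and so
$$\Big\|\sum_jV_j-\sum_jU_j\Big\|_2=o(p^{1/2}).\tag{7}$$
Proposition 1(i) applies, and its proof shows that $p\le F^2\le Cp$. By (4), Lemma 4 applies to $\sum_jU_j$. This yields the central limit theorem and $\zeta_n^2=2F^2/p+o(1)$. ∎

**Lemma 1.** *Assume (B.1), which follows from (A.1).*

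*(a) Let $v$ be $D_j$ or $v_{aj}/\tau_j^2$. For each $\delta>0$ there is $c>0$ such that $P(v<1-\delta)\le2e^{-cn}$. Also $E|v-1|\to0$.*

*(b) Under $H_0$ there is an event $\mathcal G_j$, with $P(\mathcal G_j^c)\le Ce^{-cn}$, on which $D_j\ge1/2$ and $t_j^2=\tilde t_j^2$. Every moment of $\tilde t_j^2$ is bounded.*

**Proof 2 (Lemma 1).** (a) The variable $v$ is a convex combination of two sample variances of standardized variables. Each is a U-statistic with kernel $(z-z')^2/2$, based on $\nu\ge n/3$ observations. By (B.1), truncation of the kernel at a fixed level $M$ leaves a mean of at least $1-\delta/2$. By Hoeffding (1963), the truncated U-statistic falls $\delta/2$ below its mean with probability at most $\exp\{-\lfloor\nu/2\rfloor\delta^2/(2M^2)\}$. This proves the first claim. Since $Ev=1$, we get $E|v-1|=2E(1-v)_+\to0$.

(b) Let $S'=\sum_ix_i1(|x_i|\le1)$ and $J=\sum_i1(|x_i|>1)$. The independent summands $y_i$ of $\pm S'+J$ satisfy $|y_i|\le1$ and
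$$Ee^{y_i}\le1+Ey_i+Ey_i^2\le1+3Ex_i^2.$$
Thus $Ee^{|S'|+J}\le2e^3$, and $\mathcal G=\{D\ge1/2,\ |S'|+J<n\}$ has the required probability.

On $\mathcal G$, each sample contains an index $l$ with $|x_l|\le1$. Within a sample $(x_i-x_l)^2\le2D$, so every $|x_i|\le1+\sqrt{2D}\le2\sqrt{2D}$. Consequently $|t|\le2\sqrt2(|S'|+J)<2\sqrt2\,n$ on $\mathcal G$. Off $\mathcal G$ we have $\tilde t^2\le8n^2$. The moment bounds follow. ∎

**Lemma 2.** *Under $H_0$ and (A.1), for each integer $0\le k<\kappa$,*
$$E\tilde t_j^2=1+\sum_{l=1}^kc_{lj}n^{-l}+O(n^{-\min(\kappa,\,k+1)}).$$

**Proof 3 (Lemma 2).** *Step 1: Laplace transform.* Put $\Lambda=(\log n)^2$. On $\mathcal G$,
$$\int_0^\Lambda Ue^{-\lambda D}d\lambda=(\tilde t^2-1)(1-e^{-\Lambda D}),$$
which differs from $\tilde t^2-1$ by at most $8n^2e^{-\Lambda/2}$. Off $\mathcal G$, the integral differs from $\tilde t^2-1$ by at most $8n^2+\Lambda|U|$. By (5) and Lemma 1,
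$$E\tilde t^2-1=\int_0^\Lambda E(Ue^{-\lambda D})\,d\lambda+o(n^{-\kappa}).\tag{8}$$

*Step 2: factorization.* Let $N=(N_1,N_2)$ be standard normal and independent of the data. Write $E_N$ and $P_N$ for integration over $N$ alone, and $E$ for integration over the data. Define
$$\theta_g=N_g\Big(\frac{2\lambda}{n_g-1}\Big)^{1/2},\qquad\lambda_g=\frac{\lambda n_g}{n_g-1},\qquad h_g(u)=e^{\theta_gu-\lambda_gu^2}.$$
With $y_g=S_g\{2\lambda/(n_g-1)\}^{1/2}$, we have
$$\Pi:=\prod_g\prod_{i\in g}h_g(x_i)=e^{-\lambda D}e^{N^\top y-|y|^2/2}.$$
It follows that $E_N\{1(|N|\le\Lambda^2)\Pi\}=e^{-\lambda D}P_N(|N+y|\le\Lambda^2)$.

For $\lambda\le\Lambda$, (5) gives $P(|y|>\Lambda^2/2)\le C(n\Lambda^3)^{-q/2}$. By Hölder's inequality, replacing $e^{-\lambda D}$ in (8) by $E_N\{1(|N|\le\Lambda^2)\Pi\}$ costs at most
$$C\Lambda\{e^{-\Lambda^4/8}+(n\Lambda^3)^{-(q-1)/2}\}=o(n^{-\kappa}).$$

For $i$ in sample $g$, put $\phi_g=Eh_g(x_i)$ and $\psi_g=E\{x_ih_g(x_i)\}/\phi_g$. Let $\Psi=n\psi_1+m\psi_2$. By (4) and independence, $E(U\Pi)=\phi_1^n\phi_2^m\Psi^2$ exactly. Hence
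$$E\tilde t^2-1=\int_0^\Lambda E_N\{1(|N|\le\Lambda^2)\,\phi_1^n\phi_2^m\Psi^2\}\,d\lambda+o(n^{-\kappa}).\tag{9}$$

*Step 3: removal of the tails.* Write $O^*(u)$ for a quantity bounded by $Cu(1+\lambda+|N|)^C$ on the region of integration in (9). On that region, $O^*(n^{-s})$ tends to zero uniformly for each $s>0$. A term $e^{-\lambda}O^*(u)$ in the integrand contributes $O(u)$ to (9), with no logarithmic loss.

Completing the square gives
$$h_g(u)=e^{N_g^2/(2n_g)}\exp[-\lambda_g\{u-\theta_g/(2\lambda_g)\}^2].$$
Thus $h_g$ and each of its derivatives are $O^*(1)$, uniformly in $u$. Put $h_{gr}=h_g^{(r)}(0)/r!$. For every real $s>0$,
$$h_g(u)=\sum_{0\le r<s}h_{gr}u^r+O^*(|u|^s).$$
This follows from Taylor's theorem for $|u|\le1$, and by bounding each term for $|u|>1$.

Let $\varepsilon=n^{-1/2}$ and $\eta=n^{1-q/2}$. We have $Ex_i=0$ and $n_gE|x_i|^q\le C\eta$. The cases $s=q$ and $s=q-1$ therefore give
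$$n_g(\phi_g-1)=a_g+O^*(\eta),\qquad n_gE\{x_ih_g(x_i)\}=b_g+O^*(\eta),\tag{10}$$
where
$$a_g=\sum_{2\le r<q}\varepsilon^{r-2}M_{gr}h_{gr},\qquad b_g=\sum_{2\le r<q}\varepsilon^{r-2}M_{gr}h_{g,r-1}.$$

*Step 4: expansion.* Regard $\varepsilon$ as a variable, holding the bounded parameters $w_g$ and $M_{gr}$ fixed, through
$$\theta_g=\varepsilon\beta_g(1-w_g\varepsilon^2)^{-1/2},\qquad\lambda_g=\lambda(1-w_g\varepsilon^2)^{-1},\qquad\beta_g=N_g(2\lambda w_g)^{1/2}.$$
As a function of $\varepsilon$, $h_{gr}$ has the parity of $r$. So $a_g$ is even and $b_g$ is odd. At $\varepsilon=0$ we have $a_1+a_2=-\lambda$, because $M_{12}+M_{22}=1$. With $\ell(u)=u^{-1}\log(1+u)$ and $\ell(0)=1$, define
$$I(\varepsilon)=\exp\Big\{\lambda+\sum_ga_g\ell(w_g\varepsilon^2a_g)\Big\}\Big(\sum_g\frac{b_g}{1+w_g\varepsilon^2a_g}\Big)^2.\tag{11}$$
For $|\varepsilon|\le n^{-1/2}$, the exponent is $O^*(\varepsilon^2)$ and the sum being squared is $O^*(|\varepsilon|)$. Thus $I$ is even, $I(0)=0$, and each derivative of $I$ is $O^*(1)$ on this interval. By (10),
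$$\phi_1^n\phi_2^m\Psi^2=e^{-\lambda}\{I(n^{-1/2})+O^*(\eta n^{-1/2}+\eta^2)\},$$
and $\eta n^{-1/2}+\eta^2\le2n^{-\kappa}$.

Expand $I$ through order $2k+1$, with remainder $O^*(n^{-k-1})$, and substitute in (9). The Taylor coefficients are polynomials in $\lambda,\beta_1,\beta_2$. Extending their integrals to all $\lambda>0$ and all $N$ therefore costs less than any power of $1/n$. This proves the lemma, with
$$c_{lj}=\frac1{(2l)!}\int_0^\infty e^{-\lambda}E_NI^{(2l)}(0)\,d\lambda.\tag{12}$$

The moment $M_{gr}$ affects $I$ only at order $\varepsilon^{r-1}$ or higher. Hence $c_{lj}$ involves only $r\le2l+1$, and its formula is the same for all $q>2l+1$.

To obtain (1), take $q>5$. The exponent in (11) begins with
$$\varepsilon^2\sum_g\{(\beta_g^2/2-\lambda w_g)M_{g2}-\lambda\beta_gM_{g3}+\lambda^2B_g/2\}.$$
The sum being squared begins with $\varepsilon(\sum_g\beta_gM_{g2}-\lambda\Gamma)$, followed by
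$$\varepsilon^3\sum_g\{w_g\beta_gM_{g2}/2+(\beta_g^2/2-\lambda w_g)M_{g3}-\lambda\beta_gB_g+\lambda^2(M_{g5}/2-w_gM_{g2}M_{g3})\}.$$
Formula (1) follows on using $E_N\beta_g^2=2\lambda w_g$, $E_N\beta_g^4=12\lambda^2w_g^2$ and $\int_0^\infty\lambda^re^{-\lambda}d\lambda=r!$. ∎

The next lemma adapts an argument of Dedecker & Rio (2000) to nonstationary arrays.

**Lemma 3.** *Consider a family of finite centered sequences $V_1,\dots,V_\ell$, each adapted to a filtration $(\mathcal F_j)$. Suppose that all the $V_j^2$ are uniformly integrable, and that $E|V_jE(V_{j+r}\mid\mathcal F_j)|\le\beta(r)$ for one summable sequence $\beta(r)$, $r\ge0$. Then the variables $\ell^{-1}(\sum_jV_j)^2$ are uniformly integrable.*

**Proof 4 (Lemma 3).** Put $s_j=\ell^{-1/2}\sum_{i\le j}V_i$, so that $Es_j^2\le C$. Let $f(u)=(|u|-M)_+^2$ and $\mathcal E_j=\{\max(|s_{j-1}|,|s_j|)>M\}$. Then $P(\mathcal E_j)\le C/M^2$. The derivative $f'$ is 2-Lipschitz and vanishes on $[-M,M]$, so
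$$f(s_k)-f(s_{k-1})\le\ell^{-1/2}f'(s_{k-1})V_k+\ell^{-1}V_k^21_{\mathcal E_k}.$$
Write $f'(s_{k-1})=\sum_{j<k}\{f'(s_j)-f'(s_{j-1})\}$. The $j$th term is $\mathcal F_j$-measurable and is bounded in absolute value by $2\ell^{-1/2}|V_j|1_{\mathcal E_j}$. Hence
$$Ef(s_\ell)\le\frac2\ell\sum_{j\le k}E\{1_{\mathcal E_j}|V_jE(V_k\mid\mathcal F_j)|\}\le2\sum_{r\ge0}\min\{\beta(r),\ C\sup\|V_j1_{\mathcal E_j}\|_2\}.$$
The supremum, taken over the whole family, tends to zero as $M\to\infty$. So does the series, by dominated convergence. Finally, $u^21(|u|>2M)\le4f(u)$. ∎

**Lemma 4.** *Assume (B.2). Let $Q=\sum_{i<l}\gamma_{il}x_i^\top x_l$, with nonrandom coefficients such that $\max|\gamma_{il}-2|\to0$. Then $\operatorname{Var}Q\sim2F^2$, and $Q/(\sqrt2F)\to N(0,1)$ in distribution. Any two such forms differ by $o(F)$ in $L^2$.*

**Proof 5 (Lemma 4).** The summands are orthogonal. For $i$ in sample $g$ and $l$ in sample $g'$, we have $E(x_i^\top x_l)^2=\operatorname{tr}(\Omega_g\Omega_{g'})/(n_gn_{g'})$. This gives the first and last claims.

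For normality we use Proposition 3.2 of de Jong (1987). It concerns sums $\sum_{i<l}Q_{il}$, where $Q_{il}=Q_{li}$ is a function of the independent variables $Z_i,Z_l$ and has conditional mean zero given either. If the variance of such a sum has a positive finite limit, the sum is asymptotically normal provided that
$$\sum EQ_{il}^4,\qquad\sum EQ_{il}^2Q_{ik}^2,\qquad\sum EQ_{ij}Q_{jk}Q_{kl}Q_{li},$$
taken over distinct indices, all tend to zero.

Let $H_{il}=Z_i^\top Z_l/F$ and $M=n^{1/8}$. Obtain $H'_{il}$ from $H_{il}1(|H_{il}|\le M)$ by subtracting its conditional means given $Z_i$ and given $Z_l$, and adding its mean. This operation is an orthogonal projection that fixes $H_{il}$. Thus $|H'_{il}|\le4M$, and (B.2) gives $\max\|H_{il}-H'_{il}\|_2\to0$.

Put $\pi_i=1/n_g$ for $i$ in sample $g$, so that $\sum_i\pi_i=2$. Let $Q_{il}=\gamma_{il}(\pi_i\pi_l)^{1/2}H'_{il}$. By orthogonality, $Q/F-\sum_{i<l}Q_{il}\to0$ in $L^2$. The first two sums in de Jong's criterion are $O(M^4/n)\to0$.

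In the third sum, opposite edges of the cycle $i,j,k,l$ are independent. By the Cauchy–Schwarz inequality, the expectation of a product around the cycle is bounded by the product of the four $L^2$ norms. We may therefore replace $H'$ by $H$ at a cost of $o(1)$, uniformly. Since $0\preceq\Omega_g\preceq\Omega$,
$$|EH_{ij}H_{jk}H_{kl}H_{li}|=F^{-4}|\operatorname{tr}(\Omega_{g_1}\Omega_{g_2}\Omega_{g_3}\Omega_{g_4})|\le\|\Omega\|^2/F^2\to0,$$
where $g_1,\dots,g_4$ are the samples containing the four indices. The weights $\pi_i\pi_j\pi_k\pi_l$ sum to at most 16, so the third sum tends to zero. ∎

**Proof 6 (Theorem 2).** The odd powers of $u$ of degree at most $d$, together with $u/(1+u^2)^2$, are linearly independent on $(0,\infty)$. Hence there is a finitely supported signed measure $\sum_i\nu_i\delta_{u_i}$ on $(0,\infty)$, with $\sum_i|\nu_i|=1$, that annihilates these powers and gives the last function a positive integral.

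Let $R_+$ take the value $\operatorname{sign}(\nu_i)u_i$ with probability $|\nu_i|$. Let $R_-$ be $R_+$ multiplied by an independent fair sign. These bounded, centered variables have the same moments up to order $d$. Put $H(\lambda)=E(R_+e^{-\lambda R_+^2})$. Then
$$\chi:=\int_0^\infty\lambda e^{-\lambda}H(\lambda)\,d\lambda=E\frac{R_+}{(1+R_+^2)^2}>0.$$

Fix a two-point law $P_0$ with mean zero, variance one and third moment $\gamma<0$. In both models, let the components of $Y_1$ be independent standard normal variables. In model $\pm$, let the components of $X_1$ be independent with law
$$(1-n^{-q/2})P_0+n^{-q/2}\mathcal L(\sqrt{2n}\,R_\pm).$$
Both laws have bounded $q$th absolute moment and the same variance $\sigma^2=1+O(\eta)$. Conditions (A.1) and (A.2) and property (b) follow.

The $x_i$ from the first sample are uniformly bounded and those from the second are normal, so all moments of $S_1+S_2$ are bounded. Also $D\ge\vartheta^2/(1+\sigma^2)$, and $(n-1)\vartheta^2$ has the $\chi^2_{n-1}$ law. Each fixed moment of $t$ is therefore bounded for large $n$, which completes (a). It also follows that $Et^2-E\tilde t^2=o(n^{-\kappa})$ and $\zeta_n^2\to2$. By Lyapunov's theorem, whenever $p\to\infty$,
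$$p^{1/2}(T_n-E_\pm t^2)\to N(0,2)\quad\text{in distribution}.\tag{13}$$

We now compare (9) in the two models. Put $\rho=\eta+n^{-1/2}$. By (10), in either model $\phi_1^n\phi_2^n=e^{-\lambda}\{1+O^*(\rho)\}$. The two values of $\phi_1$ differ by $O(n^{-q/2})$, so the ratio of these two products is $1+O^*(\eta)$.

On the rare part of the mixture, $x_i=\{1+O(\eta)\}R_\pm$. This part contributes $\eta\{E(R_\pm e^{-\lambda R_\pm^2})+O^*(\rho)\}$ to $nE\{x_ih_1(x_i)\}$. The remaining contributions are identical in the two models, and $\phi_g=1+O^*(1/n)$. Therefore
$$\Psi_+-\Psi_-=\eta H(\lambda)+O^*(\eta\rho).$$

In the minus model, symmetry makes the rare contribution $O^*(\eta n^{-1/2})$. Expanding $h_g$ to second order on the $P_0$ part and on the normal sample gives
$$\Psi_-=(\theta_1+\theta_2)/2-\lambda\gamma(8n)^{-1/2}+O^*(\rho^2).$$
The integrands in (9) thus differ by
$$e^{-\lambda}\big[\eta^2H^2+2\eta H\{(\theta_1+\theta_2)/2-\lambda\gamma(8n)^{-1/2}\}+O^*(\eta\rho^2)\big].$$
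The terms in $\theta_g$ integrate to zero by symmetry, and $\eta\rho^2=o(n^{-\kappa})$. We obtain
$$E_+t^2-E_-t^2=\eta^2\int_0^\infty e^{-\lambda}H(\lambda)^2d\lambda+\frac{|\gamma|\chi}{\sqrt2}\,\eta n^{-1/2}+o(n^{-\kappa})\ge cn^{-\kappa}$$
for large $n$. If (2) holds in both models, then (13) forces $p^{1/2}(E_\pm t^2-\xi_n)\to0$. Hence $p^{1/2}n^{-\kappa}\to0$, which is (c). ∎

**Proof 7 (Proposition 1).** (i) Condition (B.1) is immediate. Let $(z_j)$ be the standardized components of either population. As in (6),
$$E|z_jE(z_{j+r}\mid z_1,\dots,z_j)|\le\omega(r),$$
where $\omega(0)=1$ and $\omega(r)=C\alpha_o(r)^{1-2/q}$ for $r\ge1$. By assumption, $\sum_r\omega(r)^2<\infty$.

Since $\Omega_{1,jj}+\Omega_{2,jj}=1$, the Cauchy–Schwarz inequality gives $|\Omega_{jl}|\le\omega(|j-l|)$. Thus $p\le F^2\le Cp$ and $\|\Omega\|\le2\sum_{r<p}\omega(r)=o(p^{1/2})$.

For $i\ne l$ we can write $Z_i^\top Z_l=\sum_jV_j$, where $V_j=u_jz_jz'_j$, the constants $u_j$ lie in $[-1,1]$, and $z,z'$ are independent standardized observations. The $V_j$ are bounded in $L^q$. Conditional expectations given the first $j$ components of $z$ and $z'$ factorize, so Lemma 3 applies with $\beta=\omega^2$. This proves (B.2).

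(ii) Taking $B$ with one nonzero diagonal entry bounds the standardized fourth moments by $K$. For $i$ in sample $g$ and $l\ne i$, two applications of the assumed inequality give
$$E(Z_i^\top Z_l)^4\le KE(Z_l^\top\Omega_gZ_l)^2\le K^2F^4.$$
Both uniform integrability conditions follow. ∎

**Proof 8 (Theorem 3).** In case (i), replace the floor in component $j$ by $b_j=\tau_j^2/2$. By Lemma 1(a), this changes the statistics with probability at most $6pe^{-cn}\to0$. In case (ii), keep $b_j=n^{-2}$; here $\tau_j^2\asymp1/n$.

Put $r_{aj}=\tau_j^2/\max(v_{aj},b_j)$. In both cases, for large $n$, we have $r_{aj}\le Cn$. On $\{v_{aj}\ge\tau_j^2/2\}$ we also have $(r_{aj}-1)^2\le2|v_{aj}/\tau_j^2-1|$. Lemma 1(a) therefore gives
$$\delta_n^2:=\max_{a,j}E(r_{aj}-1)^2\to0.$$

Let $y_a$ be the sum of the vectors $x_i$ in fold $a$. Its covariance matrix is $\Omega/3$, and $d_{aj}/\tau_j=\Delta_j+3y_{aj}$. Consequently
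$$W_j=\sum_ar_{a+2,j}\{\Delta_j^2/3+\Delta_j(4y_{aj}+2y_{a+1,j})/3+Q_{aj}\},\tag{14}$$
where $Q_{aj}=y_{aj}^2+2y_{aj}y_{a+1,j}-v_{aj}/(3\tau_j^2)$.

The squares $x_{ij}^2$ cancel in $Q_{aj}$, so $Q_{aj}=\sum_{i<l}\gamma^a_{il}x_{ij}x_{lj}$. The coefficient is $2n_g/(n_g-3)$ when both indices are in fold $a$ and in sample $g$. It is 2 for the other pairs within fold $a$, and for pairs joining folds $a$ and $a+1$. It is zero otherwise. Hence $Q=\sum_{a,j}Q_{aj}$ satisfies the conditions of Lemma 4.

By orthogonality, $|EQ_{aj}Q_{ak}|\le C(|\Omega_{1,jk}|+|\Omega_{2,jk}|)^2$. The sum of these bounds over $j,k$ is at most $CF^2$, because $\operatorname{tr}(\Omega_1\Omega_2)\ge0$. Fold $a+2$ is independent of folds $a$ and $a+1$, so
$$E\Big\{\sum_j(r_{a+2,j}-1)Q_{aj}\Big\}^2\le\delta_n^2\sum_{j,k}|EQ_{aj}Q_{ak}|=o(F^2).$$

Conditioning on fold $a+2$ shows that the terms of (14) that are linear in $y$, summed over $j$, have second moment at most $C\|\Omega\|\,|\Delta|^2=o(F|\Delta|^2)$. The terms in $\Delta_j^2$ sum to $|\Delta|^2$, with an $L^1$ error of at most $\delta_n|\Delta|^2$. Therefore
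$$\sum_jW_j=Q+|\Delta|^2+o_P(F+|\Delta|^2).\tag{15}$$

For the scaling, let $\bar e_{aij}=e_{aij}/\tau_j$. The vector $\bar e_{ai}$ has covariance matrix $\Omega$ and is a sum of four vectors of the form $\pm Z_l/\sqrt2$. For fixed $a$, the variables $(\bar e_{ai}^\top\bar e_{a+1,i}/F)^2$ are independent and have mean one. They are uniformly integrable by (B.2), so their average tends to one in probability. Also, by independence of the folds,
$$E\Big\{\sum_j\bar e_{aij}\bar e_{a+1,i,j}(r_{a+2,j}-1)\Big\}^2\le\delta_n^2F^2.$$
The triangle inequality for the Euclidean norm now gives $\hat F/F\to1$ in probability.

Since $G_n=\sum_jW_j/(\sqrt2\hat F)$, the null limit follows from (15) and Lemma 4. So does (3), on passing to subsequences along which $|\Delta|^2/F$ converges in $[0,\infty]$.

Under the additional assumptions, Lemma 1 and (7) give $p(T_n-\xi_n^*)=\sum_jU_j+o_P(p^{1/2})$. By (15), the last claim of Lemma 4 and $F^2\asymp p$, the same expansion holds for $p(T_n-\hat\xi_n)$. Subtraction gives $p^{1/2}(\hat\xi_n-\xi_n^*)\to0$ in probability. Proof 1 also showed that $\zeta_n^2\sim2F^2/p$, which gives the last claim. ∎

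**Proof 9 (Theorem 4).** We match two mixtures by polynomial extrapolation, a technique used for lower bounds by Wu & Yang (2019), among others. Let $s=(np)^{-2}$, and let $\mathcal U$ denote a uniform law. For $u\in[0,1]$, let $L_u$ be the joint law of the $n+m$ observations on one component when
$$X\sim(1-u)\,\mathcal U[0,2s]+u\,\mathcal U[-1,1],\qquad Y\sim\mathcal U[-s,s].$$
Under $L_0$ the means differ by $\sqrt3$ standard deviations.

Choose a fixed $u_0\in(0,1)$ so small that $\{(1+\sqrt{u_0})/(1-\sqrt{u_0})\}^n\le p^{\delta/2}$ for large $n$. For $u\ge u_0$, define $L'_u$ by translating the part $\mathcal U[-1,1]$ by $-(1-u)s/u$. Both means are then zero, and the total variation distance between $L_u$ and $L'_u$ is at most $ns/2$. Under $L'_u$, for large $n$, we have $|X|\le2$ and $\operatorname{Var}X\ge u_0/3$. So $K=2(3/u_0)^{1/2}$ bounds the standardized components under $L_0$ and under every $L'_u$.

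The map $u\mapsto L_u$ is a polynomial of degree at most $n$. Transfer the Chebyshev polynomial of degree $n$ to $[u_0,1]$, and let $\nu_0,\dots,\nu_n$ be its extremal points. Lagrange interpolation gives $L_0=\sum_i\ell_iL_{\nu_i}$, with $\sum_i\ell_i=1$. The $\ell_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the $\nu_i$. Thus $\sum_i|\ell_i|$ is the absolute value of that polynomial at zero, and
$$\sum_i|\ell_i|\le\Big(\frac{1+\sqrt{u_0}}{1-\sqrt{u_0}}\Big)^n\le p^{\delta/2}.$$
With $M=\sum_i\ell_i^+=1+\sum_i\ell_i^-$, we obtain an identity between probability measures:
$$M^{-1}\sum_i\ell_i^+L_{\nu_i}=M^{-1}\Big(L_0+\sum_i\ell_i^-L_{\nu_i}\Big).$$

Define two priors by drawing the laws of the $p$ components independently, with the weights on the left and on the right respectively, and with $L'_{\nu_i}$ in place of $L_{\nu_i}$. The resulting distributions of the data are within $pns\to0$ in total variation.

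The first prior is supported on $\mathcal P_0$. Under the second, the number of components with law $L_0$ is binomial, with mean $p/M\ge p^{1-\delta/2}$. The second prior therefore gives $\mathcal P_1$ probability tending to one. Averaging $E\varphi_n$ over the two priors proves the theorem. ∎

## References

Albrecher H, Teugels JL. Asymptotic analysis of a measure of variation. Theory of Probability and Mathematical Statistics. 2007; 74:1–10.

Bai Z, Saranadasa H. Effect of high dimension: by an example of a two sample problem. Statistica Sinica. 1996; 6:311–329.

Chen SX, Qin YL. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics. 2010; 38:808–835.

Davydov YA. Convergence of distributions generated by stationary stochastic processes. Theory of Probability and Its Applications. 1968; 13:691–696.

Dedecker J, Rio E. On the functional central limit theorem for stationary processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques. 2000; 36:1–34.

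de Jong P. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields. 1987; 75:261–277.

Feng L, Sun F. A note on high-dimensional two-sample test. Statistics & Probability Letters. 2015; 105:29–36.

Feng L, Zou C, Wang Z, Zhu L. Two-sample Behrens–Fisher problem for high-dimensional data. Statistica Sinica. 2015; 25:1297–1312.

Geary RC. Testing for normality. Biometrika. 1947; 34:209–242.

Giné E, Götze F, Mason DM. When is the Student t-statistic asymptotically standard normal? Annals of Probability. 1997; 25:1514–1531.

Gregory KB, Carroll RJ, Baladandayuthapani V, Lahiri SN. A two-sample test for equality of means in high dimension. Journal of the American Statistical Association. 2015; 110:837–849.

Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58:13–30.

Hu Z, Tong T, Genton MG. Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. Biometrics. 2019; 75:256–267.

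Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. Preprint, arXiv:2612.46431.

Park J, Ayyala DN. A test for the mean vector in large dimension and small samples. Journal of Statistical Planning and Inference. 2013; 143:929–943.

Srivastava MS, Katayama S, Kano Y. A two sample test in high dimensional data. Journal of Multivariate Analysis. 2013; 114:349–358.

Volkonskii VA, Rozanov YA. Some limit theorems for random functions I. Theory of Probability and Its Applications. 1959; 4:178–197.

Wang R, Xu W. An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. 2022; arXiv:2108.01860.

Wu Y, Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics. 2019; 47:857–883.

Xu M, Zhang D, Wu WB. $L^2$ asymptotics for high-dimensional data. 2014; arXiv:1405.7244.
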